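# A Short Proof Of Strong Consistency For A Jump-Preserving Curve Fitting Procedure, Under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2003) estimates a discontinuous regression function by fitting a line on each side of a point and keeping the fit with the smaller residual sum of squares. His main theorem asserts almost sure convergence at rate $o(n^{-2/5}\log n\log\log n)$. As printed, the theorem is false. We give a short proof of its conclusions, at the better rate $O(n^{-2/5}\sqrt{\log n})$, after four corrections. The bandwidth has exact order $n^{-1/5}$, the errors have a finite moment of order $5/2$, the two windows at a point near a jump have asymptotically equal total weight, and the jump points themselves are excluded. Counterexamples show that none of these corrections can be dropped. The proof uses the Marcinkiewicz–Zygmund strong law and an elementary exponential inequality. It needs no covering argument and computes no asymptotic constants.

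**Key Words:** Jump regression; Moment conditions; One-sided local linear estimation; Strong consistency; Summation by parts.

## 1 Introduction

A smoother that averages across a discontinuity blurs it. Using data from one side only avoids this, provided that the correct side can be recognized. Consider the model

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $0<x_1<\dots<x_n<1$ are nonrandom and depend on $n$. The errors are the first $n$ terms of an i.i.d. sequence with mean $0$ and variance $\sigma^2$. The function $f$ is continuous except for jumps of sizes $d_j\ne0$ at $0<s_1<\dots<s_m<1$, where it is taken to be right-continuous.

Given a kernel $K$ with support $[-1/2,1/2]$ and a bandwidth $h=h_n$, Qiu (2003) minimizes

$$\sum_i\{y_i-p(x_i)\}^2K\Big(\frac{x_i-x}{h}\Big) \tag{1.2}$$

over lines $p$, once using the points $x_i<x$ and once using the points $x_i\ge x$. Write $RSS_l(x),RSS_r(x)$ for the two minima and $\hat a_l(x),\hat a_r(x)$ for the values of the fitted lines at $x$. The estimator $\hat f(x)$ is the fitted value with the smaller $RSS$, or their average in case of a tie. It is $\hat a_r$ on $[0,h/2)$ and $\hat a_l$ on $(1-h/2,1]$.

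Qiu's main result, his Theorem 3.3, asserts the almost sure rate $o(n^{-2/5}\log n\log\log n)$ for $\hat f$ in three senses: uniformly away from the jumps, pointwise near them, and uniformly on most of each jump neighborhood. That statement needs four corrections.

1. The bandwidth condition $h=O(n^{-1/5})$ must mean exact order, as it does in his proof.
2. Near a jump, the total kernel weights on the two sides must agree asymptotically. His proof uses this, but his hypotheses do not imply it.
3. Finite variance must be strengthened to $E|\epsilon_1|^{5/2}<\infty$.
4. The pointwise statement must exclude $x=s_j$.

We prove all three assertions in this corrected form, with a better rate.

The use of one-sided linear fits goes back to McDonald and Owen (1986) and Hall and Titterington (1992). Gijbels, Lambert and Qiu (2007) add the two-sided fit as a third candidate; see also the review by Gijbels (2008). Uniform rates for kernel averages are usually proved by truncating the errors, applying an exponential inequality on a fine grid, and interpolating. Qiu follows this route. Hansen (2008) and Matsuoka and Torrent (2026) also use truncation and exponential inequalities, for dependent data. To compare the two sides, Qiu then computes the limiting intercept, slope and $RSS$ of a line fitted across a jump.

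We keep Qiu's division into two steps, accuracy of a one-sided fit and choice of the side, and replace the proof of each. In the first step, summation by parts reduces all $x$ at once to finitely many sums over blocks of indices, which can be bounded without truncation. In the second, we show that *every* line fits badly across a jump, so the fitted line never has to be found.

The tools are known. The exponential inequality is a crude form of those of Bercu and Touati (2008) and Delyon (2009). Integration by parts is a standard device in kernel smoothing (e.g., Mack and Silverman 1982), and control of noise through block sums is familiar from Davies and Kovac (2001) and Boysen *et al.* (2009).

Section 2 records the deterministic facts that we need. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 contains some remarks. The two steps are proved in the Appendix.

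## 2 The One-Sided Fitting Procedure

We work under the following conditions.

- **(C1)** $f$ has a bounded second derivative on each of the $m+1$ open intervals into which the jumps divide $(0,1)$.
- **(C2)** $\Delta:=\max_{1\le i\le n+1}(x_i-x_{i-1})=O(1/n)$, where $x_0=0$ and $x_{n+1}=1$.
- **(C3)** $K$ is nonnegative and Lipschitz, with support $[-1/2,1/2]$.
- **(C4)** $hn^{1/5}$ is bounded away from $0$ and $\infty$.
- **(C5)** $E|\epsilon_1|^{5/2}<\infty$.

Conditions (C1)–(C3) follow from Qiu's, when his one-sided second derivatives at the jumps are understood as limits of $f''$. Put

$$N=nh\asymp n^{4/5},\qquad \rho=\sqrt{(\log n)/N}\asymp n^{-2/5}\sqrt{\log n}.$$

A *window* at $x$ is either of the intervals $J=(x-h/2,x)$ and $J=[x,x+h/2)$, provided that it lies in $[0,1]$. The far endpoint is omitted because $K$ vanishes there. A window is *clean* if there is no jump in its interior. For a given window let

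$$u_i=(x_i-x)/h,\qquad w_i=K(u_i)\,1\{x_i\in J\},\qquad W=\sum_iw_i,$$

and let $RSS$ be its residual sum of squares. Subscripts $l$ and $r$ indicate the side when needed. Throughout, $n$ is large, and the positive constants $c,C$ and all $O$ and $o$ terms are uniform over windows.

The weighted least squares line for data $(u_i,e_i)$ is $\bar e+b(u-\bar u)$, where bars denote weighted means and

$$b=\frac{\sum_{i,k}w_iw_k(u_i-u_k)(e_i-e_k)}{\sum_{i,k}w_iw_k(u_i-u_k)^2}
=\frac{2\sum_kw_k\sum_iw_i(u_i-u_k)e_i}{\sum_kw_k\sum_iw_i(u_i-u_k)^2}. \tag{2.1}$$

This is the classical expression, usually attributed to Jacobi, of the slope as an average of pairwise slopes.

For each fixed $\eta>0$ there is $c_\eta>0$ such that

$$\sum_{x_i\in J'}w_i\ge c_\eta N\quad\text{for every interval }J'\subset J\text{ of length }\eta h. \tag{2.2}$$

Indeed, each point of $J'$ is within $\Delta$ of a design point in $J'$, so the Lipschitz property gives
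$$\int_{J'}K\Big(\frac{t-x}{h}\Big)\,dt\le2\Delta\sum_{x_i\in J'}w_i+C\Delta .$$
The integrals of $K$ over subintervals of its support of length $\eta$ have a positive minimum, by compactness. The left side is therefore at least a constant times $h$, and (2.2) follows from (C2).

Formula (2.1) suggests a definition. The *test vectors* of $J$ are $v_i\equiv1$ and, for each $x_k\in J$, the vector $v_i=u_i-u_k=(x_i-x_k)/h$. Each has $|v_i|\ge1/8$ on a subinterval of $J$ of length $h/8$. Hence

$$\sum_iw_iv_i^2\ge cN. \tag{2.3}$$

In particular, the fitted lines are well defined.

## 3 Strong Consistency

The three theorems below are numbered like their counterparts in Qiu (2003). The first says that a clean window gives an accurate fit.

**Theorem 3.1** Under (C1)–(C5), almost surely,
$$\hat a_l(x)-f(x-)=O(\rho)\quad\text{and}\quad\hat a_r(x)-f(x+)=O(\rho),$$
uniformly over clean left and right windows, respectively.

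The second says that a jump well inside a window inflates its residual sum of squares.

**Theorem 3.2** Assume (C1)–(C5) and fix $0<\delta<1/4$. Almost surely, uniformly over clean windows,
$$RSS=\sigma^2W+o(N). \tag{3.1}$$
Moreover, there is $\kappa_\delta>0$ such that almost surely, for all large $n$,
$$RSS\ge\sigma^2W+\kappa_\delta d_j^2N \tag{3.2}$$
for every window that contains a jump $s_j$ at distance at least $\delta h$ from both of its ends.

The proofs are in Appendices A and B. To combine the two results, define Qiu's regions

$$D_2=\bigcup_{j}(s_j-h/2,\,s_j+h/2),\qquad D_1=[0,1]\setminus D_2,$$
$$D_{2,\delta}=\bigcup_j\{x:\delta h\le|x-s_j|\le(1/2-\delta)h\}.$$

For the terms $\sigma^2W$ to cancel when the two sides are compared, we need the balance condition

$$\sup_{x\in D_2}|W_l(x)-W_r(x)|=o(N). \tag{3.3}$$

By Riemann sums, it holds when $K$ is symmetric and the design is equally spaced, or consists of the $i/(n+1)$ quantiles of a continuous positive density on $[0,1]$. It enters Qiu's argument through his formula (A.4) and the tacit assumption that the two halves of $K$ have equal mass.

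**Theorem 3.3** Under (C1)–(C5), the following hold almost surely.

(i) $\sup_{x\in D_1}|\hat f(x)-f(x)|=O(\rho)$.

(ii) $\hat f(x)-f(x)=O(\rho)$ at each fixed $x\notin\{s_1,\dots,s_m\}$. Under (3.3), the same holds at each point $x=s_j+\tau h$ of $D_2$ with fixed $0<|\tau|<1/2$.

(iii) Under (3.3), $\sup_{x\in D_{2,\delta}}|\hat f(x)-f(x)|=O(\rho)$ for each $0<\delta<1/4$.

In particular, all these errors are $o(n^{-2/5}\log n\log\log n)$.

Since $D_2$ shrinks with $n$, a point of $D_2$ can be held fixed either in absolute position or relative to the bandwidth. Part (ii) covers both readings.

*Proof.* Every window at a point of $D_1$ is clean, so (i) follows from Theorem 3.1 whichever side is chosen. At a point of $D_{2,\delta}$, one window is clean and the other satisfies (3.2). By (3.1) and (3.3), for large $n$ the clean window is chosen at all such points, and Theorem 3.1 gives (iii). Finally, a fixed $x$ that is not a jump eventually lies in $D_1$, while $s_j+\tau h$ lies in $D_{2,\delta}$ for small $\delta$. This gives (ii). ∎

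## 4 Counterexamples

This section justifies the four corrections and is not used in the proofs. Each example satisfies the printed hypotheses of Qiu's Theorem 3.3. Unless stated otherwise,
$$f=1_{[1/2,1]},\qquad K(u)=\tfrac32(1-4u^2)^+,\qquad x_i=\frac{i}{n+1},\qquad h=n^{-1/5},$$
and the errors are normal with $\sigma>0$. A one-sided fitted value has the form $\sum\alpha_iy_i$ with $\sum\alpha_i=1$.

**Example 4.1 (bandwidth).** Take $h=n^{-1/2}$. The window at $1$ contains $O(n^{1/2})$ points. So $\hat f(1)-f(1)$ is centered normal with variance $\sigma^2\sum\alpha_i^2\ge cn^{-1/2}$, and Qiu's rate in (i) fails.

**Example 4.2 (the jump point).** For even $n$, symmetry shows that $RSS_l(1/2)$ and $RSS_r(1/2)$ are independent with the same continuous distribution. Each side is therefore chosen with probability $1/2$. The two fitted values tend to $0$ and $1$, so $\hat f$ is inconsistent at $1/2\in D_2$.

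In the remaining examples each window has $O(N)$ points, and $|\alpha_i|\le C/N$ by (2.1) and (2.3). Thus one-sided fitted values have variance $O(1/N)$. Let $t_n=1/2+\tau h$. Then $|E\hat a_l(t_n)|\le C\tau+o(1)$, so we can fix a small $\tau>0$ for which

$$P\{\hat a_l(t_n)\le1/2\}\to1,\qquad\text{although }f(t_n)=1. \tag{4.1}$$

**Example 4.3 (balance).** Space $\lfloor n/3\rfloor$ design points evenly in $(0,1/2)$ and the rest evenly in $(1/2,1)$. At $t_n$, Riemann sums give $W_r/W_l\to\gamma>1$. By (3.1), $RSS_r=\sigma^2W_r+o(N)$. Taking the zero line in (B.1) below gives $RSS_l\le(\sigma^2+1)W_l+o(N)$. If $\sigma^2(\gamma-1)>1$, the left side is eventually chosen. By (4.1), even consistency fails in (ii) and (iii).

**Example 4.4 (moments).** Let the errors have any centered distribution with finite variance and $E|\epsilon_1|^{5/2}=\infty$.

We use a form of the Feller–Chung lemma (see Chow and Teicher 1997). Suppose that events $A_n$ occur infinitely often almost surely, that $P(B_n)\ge1/2$ for large $n$, and that $B_n$ is independent of $(A_k)_{k\ge n}$. Then $A_n\cap B_n$ occurs infinitely often with probability at least $1/2$. To see this, split according to the last $A_n$ that occurs in $a\le n\le b$. This gives $P(\bigcup_a^b(A_n\cap B_n))\ge\frac12P(\bigcup_a^bA_n)$. Now let $b\to\infty$ and then $a\to\infty$.

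Let $n$ run through the multiples of $6$, and let $k=\lceil(n+1)t_n\rceil$ be the first index in the right window at $t_n$. Successive values of $k$ differ by at least $3$. Hence the variables $Z_n=\epsilon_k-2\epsilon_{k+1}+\epsilon_{k+2}$ are i.i.d., with $E|Z_n|^{5/2}=\infty$. Second differences annihilate lines, and the three weights involved tend to $3/2$. So the Cauchy–Schwarz inequality gives $RSS_r(t_n)\ge Z_n^2/6$.

On the left, $E\,RSS_l\le E\sum w_iy_i^2=O(N)$. By Markov's inequality and (4.1), for a large constant $M$ the event
$$B_n=\{RSS_l(t_n)\le MN,\ \hat a_l(t_n)\le1/2\}$$
has probability at least $1/2$. It depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. The events $A_n=\{Z_n^2>6Mn^{4/5}\}$ occur infinitely often by the second Borel–Cantelli lemma. On $A_n\cap B_n$ the left side is chosen. Hence, with probability at least $1/2$, $|\hat f(t_n)-f(t_n)|\ge1/2$ infinitely often. In this model, (C5) is therefore necessary as well as sufficient for (ii) and (iii).

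Part (i) fails too if $E|\epsilon_1|^q=\infty$ for some $2<q<5/2$. Write $\hat f(1)-f(1)=\alpha_n\epsilon_n+Y_n$. By (2.1), $\alpha_n\ge w_n/W\ge c/N$, while $Y_n$ depends only on earlier errors and has mean $0$ and variance $O(1/N)$. Apply the lemma to $A_n=\{|\epsilon_n|>n^{1/q}\}$ and $B_n=\{|Y_n|\le Mn^{-2/5}\}$, with $M$ large. With probability at least $1/2$, the error infinitely often exceeds $cn^{1/q-4/5}$, and $1/q-4/5>-2/5$.

The step of Qiu's proof that breaks down here is the exponential moment bound before his (A.6). It treats the rescaled summands as bounded, but truncation at $i^{1/2}$ allows them to be of order $n^{1/10}/\sqrt{\log\log n}$.

## 5 Concluding Remarks

Condition (C5) is used only once, in (A.2), and the argument shows what survives without it. Under finite variance alone, replace $\rho$ by $\sqrt{(\log n)/n}$ in the definition of $z_i$ in Appendix A, and use $\sum_{i\le n}\epsilon_i^2=O(n)$. This gives $\sum w_iv_i\epsilon_i=O(\sqrt{n\log n})$, and hence part (i) at the slower rate $O(n^{-3/10}\sqrt{\log n})$.

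Kernels that are Lipschitz only on their support, such as the uniform kernel, are covered by restoring the far endpoints of the windows. The only new case is $x=s_j-h/2$, where one response may be shifted by $d_j$. By (2.1) and (2.3), this moves the fitted value by $O(1/N)$, so Theorem 3.3 is unchanged.

## Appendix

### A Proof of Theorem 3.1

*Summation by parts.* A *block* is a set of consecutive indices in $\{1,\dots,n\}$. Suppose that $B\ge0$ and $\sum_{i\in I}z_i\le B$ for every block $I$. If $a_i\ge0$ and $a_0=0$, then

$$\sum_ia_iz_i=\int_0^\infty\sum_{i:\,a_i>t}z_i\,dt\le B\sum_i(a_i-a_{i-1})^+, \tag{A.1}$$

because $\{i:a_i>t\}$ consists of one block for each $i$ with $a_{i-1}\le t<a_i$.

For a function $g$ on a window $J$, let $V(g)$ be $\sup_J|g|$ plus the total variation of $g$ on $J$. If $a_i=w_ig^+(x_i)$ or $a_i=w_ig^-(x_i)$, the last sum in (A.1) is at most $CV(g)$, since $K$ has bounded variation.

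*The strong law.* The Marcinkiewicz–Zygmund law (Chow and Teicher 1997, Section 5.2) states that $\xi_1+\dots+\xi_n=o(n^{1/q})$ almost surely for centered i.i.d. variables with $E|\xi_1|^q<\infty$, where $1\le q<2$. By (C5), it applies with $q=5/4$ to both $\xi_i=\epsilon_i$ and $\xi_i=\epsilon_i^2-\sigma^2$. Block sums are differences of partial sums, so they are uniformly $o(N)$. Applying (A.1) to $\pm\xi_i$ gives, almost surely,

$$\Big|\sum_iw_ig(x_i)\epsilon_i\Big|+\Big|\sum_iw_ig(x_i)(\epsilon_i^2-\sigma^2)\Big|\le o(N)\,V(g). \tag{A.2}$$

The factor $o(N)$ depends on neither $J$ nor $g$, so $g$ may depend on the data.

*The exponential bound.* For every real $t$,
$$e^{t-t^2}\le1+t+t^2.$$
For $|t|\le1$ this follows from $e^t\le1+t+t^2$. For $|t|\ge1$, the left side is at most $1$ and the right side at least $1$. Hence, for any nonrandom vector $v$ and either fixed sign, the independent variables
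$$z_i=\pm\rho v_i\epsilon_i-\rho^2v_i^2(\epsilon_i^2+\sigma^2)$$
satisfy $Ee^{z_i}\le(1+\rho^2v_i^2\sigma^2)e^{-\rho^2v_i^2\sigma^2}\le1$. By Markov's inequality, a given block sum of the $z_i$ exceeds $5\log n$ with probability at most $n^{-5}$.

All windows together have at most $n+1$ test vectors, because $(x_i-x_k)/h$ does not involve $x$. There are at most $n^2$ blocks and two signs. By the Borel–Cantelli lemma, almost surely for large $n$, all these block sums are at most $5\log n=5\rho^2N$.

Now (A.1) with $a_i=w_i$ gives, for every window and each of its test vectors,

$$\Big|\sum_iw_iv_i\epsilon_i\Big|\le\rho\sum_iw_iv_i^2(\epsilon_i^2+\sigma^2)+C\rho N=O(\rho)\sum_iw_iv_i^2. \tag{A.3}$$

The last step uses (2.3) and the relation $\sum w_iv_i^2\epsilon_i^2=\sigma^2\sum w_iv_i^2+o(N)$, which is (A.2) with $g=1$ or $g(t)=(t-x_k)^2/h^2$.

*The fit.* Let $J$ be a clean window at $x$. Let $\ell$ be the tangent line to $f$ at $x$ from the side of $J$, and put $r=f-\ell$. By (C1), $|r|\le Ch^2$ and $|r'|\le Ch$ on $J$. Least squares reproduces lines, so the fitted line is

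$$\hat p(t)=\ell(t)+\bar e+b\Big(\frac{t-x}{h}-\bar u\Big),\qquad e_i=r(x_i)+\epsilon_i,$$

with $b$ as in (2.1). Both $\bar e$ and $b$ are linear in $e$.

The term $r$ contributes $O(h^2)$ to $\bar e$. Since $|r(x_i)-r(x_k)|\le Ch^2|u_i-u_k|$, the first form of (2.1) shows that it also contributes $O(h^2)$ to $b$. The noise contributes $O(\rho)$ to $\bar e$, by (A.3) with $v_i\equiv1$. It contributes $O(\rho)$ to $b$, by (A.3) applied to each inner sum in the second form of (2.1). Since $h^2=O(\rho)$ and $|\bar u|\le1/2$,

$$\hat p(x)-\ell(x)=O(\rho)\qquad\text{and}\qquad V(f-\hat p)=O(\rho). \tag{A.4}$$

As $\ell(x)$ is the appropriate one-sided limit of $f$, the theorem follows. ∎

### B Proof of Theorem 3.2

For any line $p$, put $g=f-p$. Expanding the square and using (A.2) gives, uniformly in $p$,

$$\sum_iw_i\{y_i-p(x_i)\}^2=\sigma^2W+\sum_iw_ig(x_i)^2+o(N)\{1+V(g)\}. \tag{B.1}$$

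On a clean window take $p=\hat p$. By (A.4), $V(g)=O(\rho)$ and the middle term is $O(n\rho^2)=o(N)$. This proves (3.1).

Now let $s_j$ cut $J$ into two pieces of length at least $\delta h$. For large $n$ there is no other jump in $J$. Let $p$ be any line, and put $A=\sup_J|g|$. Since $g$ jumps by $d_j$, we have $A\ge|d_j|/2$.

The longer piece has length at least $h/4$, so by the mean value theorem it contains a point where $|g'|\le8A/h$. Since $f'$ is bounded and $p'$ is constant,
$$|g'|\le8A/h+C\le9A/h$$
on both pieces, for all $n$ beyond a bound that does not depend on $p$.

It follows that $V(g)\le A+9A/2+|d_j|\le8A$. It also follows that $|g|\ge A/2$ on an interval of length $\eta h$, where $\eta=\min(\delta,1/18)$: take it in a piece on which the supremum of $|g|$ is $A$, within $h/18$ of a point where that supremum is attained or approached. By (2.2) and (B.1),

$$\sum_iw_i\{y_i-p(x_i)\}^2-\sigma^2W\ \ge\ \tfrac14c_\eta A^2N-o(N)(1+8A)\ \ge\ \tfrac18c_\eta A^2N\ \ge\ \tfrac1{32}c_\eta d_j^2N$$

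for large $n$. The second inequality is uniform in $p$ because $(1+8A)/A^2$ is bounded for $A\ge|d_j|/2$. Minimizing over $p$ gives (3.2) with $\kappa_\delta=c_\eta/32$. ∎
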